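# Limits of Exact Synthesis under Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic invariance (QI) makes decentralized control convex, and Lessard and Lall showed that this reduction is purely algebraic, even for multidimensional systems. We show that the optimization that follows it can be neither algebraic nor algorithmic. Our main example is discrete-time LQG control of an infinite chain of identical sites, each with one sensor and a fixed number of actuators, in which messages travel one site per time step. We construct plants with integer coefficients whose optimal controller either has a finite impulse response or has an entry satisfying no algebraic differential equation, and it is undecidable which. For one fixed plant, it is undecidable which optimal gains are zero. The first family can still be solved approximately. On a planar array whose actuators listen along rows, along columns, or in all directions, even approximation can fail: if control effort is not penalized, the optimal $\mathcal H_2$ cost of a QI problem can be an uncomputable number.

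## 1 Introduction

A decentralized control problem becomes convex when its information constraint is quadratically invariant [1]. For finite networks with an $\mathcal H_2$ cost, convexity has led to exact solutions. The optimal controller is rational under QI sparsity constraints [1] and under discrete-time QI delay patterns on strongly connected graphs [2].

For infinite arrays of identical subsystems, the centralized optimum comes from Riccati equations parameterized by spatial frequency [3], so it is an algebraic function. The problem remains convex if communication has finite speed but keeps up with the plant [4, 5]. Design procedures for this *cone-causal* setting were developed in [4, 6].

Lessard and Lall [7] proved invariance theorems for constraint sets that are modules over a commutative ring, and used them to parameterize the closed-loop maps of multidimensional systems. They caution in [7, §6.3] that the available exact synthesis formulae do not carry over. We prove two limits on how much further their approach can go.

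- **For module constraints, exact synthesis fails.** For cone-causal LQG control of a chain, no algorithm decides whether the optimal controller is rational, algebraic, or differentially algebraic. Its nonzero gains can encode any recursively enumerable set.
- **Beyond module constraints, approximate synthesis fails too.** On a planar array, a QI constraint that is a sum of modules over three different rings can have an uncomputable optimal cost when control effort is free.

The closest negative result we know within QI is due to Megretski [8], who found a structured $\mathcal H_\infty$ problem whose optimum is not rational. That optimum is still given by an explicit conformal map. Classical hardness results in decentralized control concern nonconvex problems [9], and recent undecidability results use finite alphabets [10] or constrained predictive control [11]. Our chain problems minimize a strongly convex quadratic over a subspace.

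There are also precedents outside control. Walks in a quadrant can have generating functions that satisfy no linear differential equation [12], or no algebraic one [13]. Counter machines have been embedded in walks whose rules may be chosen separately on each face of an orthant [14]. On the chain we lack that freedom, since the cost is translation invariant and all actuators have the same information. Our main step is to produce the boundary rules by optimization.

The rest of the introduction sets up the problem. Section 2 treats a scalar example, and Section 3 collects background. We state the results for chains and planar arrays in Sections 4 and 5, give examples in Section 6, prove the results in Section 7, and summarize in Section 8.

### 1.1 Quadratic invariance

We consider plants with one disturbance, one sensor and $n$ actuators per site:
$$
z=P_{11}w+P_{12}u,\qquad y=w+Gu,\qquad u=Ky.
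$$
With $Q=K(1-GK)^{-1}$, the closed loop is $u=Qw$ and $z=(P_{11}+P_{12}Q)w$. A set $S$ is **quadratically invariant** under $G$ if $KGK\in S$ for every $K\in S$.

**Theorem 1** (see [7, Theorem 6]). *Let $R$ be a commutative ring in which $2$ is a unit. If an $R$-module $S\subseteq R^{n\times m}$ is QI under $G\in R^{m\times n}$, then $K\operatorname{adj}(I-GK)\in S$ for all $K\in S$.*

On a chain, a spatially invariant causal system is a series $F=\sum F_{k,t}x^k\lambda^t$, where $x$ is the spatial shift and $\lambda$ is the unit delay. It is **cone-causal** if $F_{k,t}=0$ whenever $|k|>t$.

Let $R$ be the ring of quotients of cone-causal polynomials in which the denominator has nonzero constant term. The module $R^n$ is QI under every $G\in R^{1\times n}$. If $G$ is strictly causal, then $K\mapsto Q$ is a bijection of $R^n$. It is also a bijection of the cone-causal formal series.

For stable $G$, the LQG problem is therefore
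$$
J^\star=\inf_{Q\in S}J(Q),\qquad J(Q)=\|P_{11}+P_{12}Q\|^2+\rho\|Q\|^2. \tag{1}
$$
Here $\|\cdot\|^2$ is the sum of the squared coefficients, and $S$ is the space of cone-causal $Q$ with $\|Q\|<\infty$. If $w$ is unit white noise, then $J$ is the expected value of $|z|^2+\rho|u|^2$ at one site. When $\rho>0$, there is a unique minimizer $Q^\star$, and the optimal controller is $K^\star=Q^\star(1+GQ^\star)^{-1}$.

## 2 The scalar case

A first-order example already shows that the optimum can leave the ring $R$.

**Theorem 2** (Scalar chains). *Let $P_{11}=-\lambda/(1-\lambda/2)$, $P_{12}=\lambda(2-x)$ and $\rho=0$. Then (1) has a unique minimizer, and*
$$
Q^\star(1,\lambda)=\frac1{1-\lambda/2}-3\sum_{i\ge1}\frac{(-1)^{i-1}}{4^i-\lambda}.
$$
*This function has infinitely many poles, so it is not algebraic.*

**Proof.** Write $Q=\sum_tQ_t(x)\lambda^t$ and $E_t=(2-x)Q_t-2^{-t}$, so that $J=\sum_t\|E_t\|^2$. The residual $E_t$ ranges over the Laurent polynomials with exponents in $[-t,t+1]$ and $E_t(2)=-2^{-t}$. By the Cauchy–Schwarz inequality, the unique one of least norm is
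$$
E_t=-2^{-t}\sum_{k=-t}^{t+1}2^kx^k\Big/\sum_{k=-t}^{t+1}4^k .
$$
The resulting $Q$ is square-summable because $|2-x|\ge1$ on the unit circle. Setting $x=1$ gives $Q_t(1)=2^{-t}-3/(4^{t+1}+1)$. Expand the last fraction in powers of $4^{-(t+1)}$ and sum over $t$. ∎

Without the cone constraint, the rational controller $1/((2-x)(1-\lambda/2))$ has zero cost. The extra poles arise because the cost couples the two edges of the cone. With several actuators, this coupling can be made to run a program.

## 3 Preliminaries

A system is **FIR** if it has finitely many nonzero coefficients. A series $F$ is **differentially algebraic** if $\Phi(F,\partial_\lambda F,\dots,\partial_\lambda^rF)=0$ for some nonzero polynomial $\Phi$ with coefficients in $\mathbb R(x,\lambda)$. Otherwise it is **hypertranscendental**. The differentially algebraic elements of $\mathbb R(x)((\lambda))$ form a field, which contains all rational and algebraic ones. We will use a classical gap theorem.

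**Proposition 3** (see [15, 16]). *If all $c_j\ne0$ and $k_{j+1}/k_j\to\infty$, then the power series $\sum_jc_j\eta^{k_j}$ satisfies no nontrivial algebraic differential equation over $\mathbb C(\eta)$.*

A **counter machine** has finitely many counters with values in $\mathbb N=\{0,1,\dots\}$ and finitely many states, including an initial state and a halting state. Each nonhalting state carries one of two instructions:

- increment a given counter and move to a given state;
- test a given counter, move to one state if it is zero, and otherwise decrement it and move to another.

**Proposition 4** (see [17]). *For every recursively enumerable $E\subseteq\mathbb N$, there is a counter machine that halts from the counter values $(e,0,\dots,0)$ if and only if $e\in E$. Some such sets $E$ are undecidable.*

A real number is **computable** if an algorithm approximates it to any requested accuracy.

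In any spatial dimension, a **cone** is a finitely generated monoid of monomials $x^k\lambda^t$ with $t\ge0$. Assigning a cone to each actuator gives a space $S$ of square-summable $Q$ whose entries are supported in their cones, and hence a problem (1). On the chain, every actuator has the cone generated by $\lambda$, $\lambda x$ and $\lambda x^{-1}$.

## 4 Limits for chains

In our first main result, only the place and time at which the disturbance acts depend on the input. Proofs for this section and the next are in Section 7.

**Theorem 5** (Dichotomy for chains). *Suppose $E\subseteq\mathbb N$ is recursively enumerable. There exist an integer vector $p$ and a cone-causal FIR matrix $P_{12}$ with integer coefficients such that the following holds for all $e\in\mathbb N$, with $P_{11}=(\lambda x)^{2^e}p$ and $\rho=1$.*

1. *If $e\in E$, then $Q^\star$ is FIR and $J^\star$ is rational.*
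2. *If $e\notin E$, then some entry of $Q^\star$ is hypertranscendental and $J^\star$ is irrational.*
3. *One fixed entry of $Q^\star$ is nonzero if and only if $e\in E$.*

*In all cases, the coefficients of $Q^\star$ decay exponentially.*

The plant is stable and every control input is penalized. Since FIR systems are dense in $S$, restricting $Q$ to stable elements of $R^n$ does not change $J^\star$. The theorem shows that the infimum is attained in $R^n$ exactly when $e\in E$.

**Corollary 6** (No exact synthesis). *Take $E$ undecidable in Theorem 5, and fix any stable, strictly causal $G\in R^{1\times n}$. No algorithm decides from $e$ whether $K^\star$ is rational. The same holds with "algebraic" or "differentially algebraic" in place of "rational". Moreover, no computable function of $e$ bounds the degree of $Q^\star$ in the cases where it is FIR.*

One might hope to express $Q^\star$ using a larger class of special functions. The next result excludes every representation from which one can decide whether a given coefficient vanishes.

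**Theorem 7** (Zero patterns of optimal gains). *Suppose $E\subseteq\mathbb N$ is recursively enumerable. Let $P_{12}$ be as in Theorem 5, and let $\rho=1$. There exist a stable $P_{11}$ over $R$ with rational coefficients and an index $i$ such that, for all $e\in\mathbb N$,*
$$
\text{the coefficient of }(\lambda x)^{2^e}\text{ in }Q_i^\star\text{ is nonzero}\quad\iff\quad e\in E .
$$

Theorem 5 cannot be strengthened to rule out approximation, because of the following standard fact.

**Proposition 8** (Approximation). *Suppose $P_{11}$ and $P_{12}$ are FIR with rational coefficients and $\rho=1$. For any assignment of cones, one can compute FIR elements of $S$ whose costs converge to $J^\star$ at a known geometric rate.*

## 5 Limits for planar arrays

We now drop the requirement that all actuators have the same information. On the lattice $\mathbb Z^2$, with shifts $x_1$ and $x_2$, consider three cones:

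- the **row** cone, generated by $\lambda$ and $\lambda x_1^{\pm1}$;
- the **column** cone, generated by $\lambda$ and $\lambda x_2^{\pm1}$;
- the **full** cone, generated by both.

Each cone defines a ring, as in Section 1.1. The rational controllers then form a direct sum of modules over three rings, but not a module over the largest one. We take $G=0$, so the constraint is QI and $K=Q$.

**Theorem 9** (Uncomputability for planar arrays). *Suppose $E\subseteq\mathbb N$ is recursively enumerable. There exist an integer vector $p$, an FIR matrix $P_{12}$ with integer coefficients supported in the full cone, and an assignment of row, column and full cones to the actuators, with the following properties.*

1. *Let $P_{11}=(\lambda x_2)^{2^e}p$ and $\rho=0$. If $e\in E$, an FIR controller attains $J^\star=0$. Otherwise $J^\star=7/16$.*
2. *Let $P_{11}=(\lambda x_2)^{2^e}p$ and $\rho=1$. If $e\in E$, then $J^\star<1/2$. Otherwise $J^\star=1/2$.*
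3. *If $E$ is undecidable and $\rho=0$, there is a stable rational $P_{11}$ with rational coefficients for which $J^\star$ is not computable.*

By Proposition 8, the gap in item 1 cannot persist when $\rho=1$. Item 2 shows that comparing the cost with a threshold remains undecidable there. Item 1 also needs both the row and the column cones, as the next result shows.

**Proposition 10** (Nested cones). *Suppose $P_{11}$ and $P_{12}$ are FIR with rational coefficients and the cones of the actuators are totally ordered by inclusion. Then it is decidable whether $P_{11}+P_{12}Q=0$ for some FIR $Q\in S$.*

## 6 Examples

In this section, $E$ is undecidable, $G=0$, and the plants are those of Theorem 5.

### 6.1 Finite circular networks

Close the chain into a circle of $N$ sites by setting $x^N=1$. Each such problem is finite-dimensional, and a designer may ask whether one FIR controller is optimal for all large $N$.

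An FIR $Q\in S$ is optimal exactly when the gradient $P_{12}^*(P_{11}+P_{12}Q)+Q$ has no nonzero coefficient in the cone. This gradient is a Laurent polynomial, so the conditions on the circle and on the chain coincide for large $N$. The answer is therefore yes exactly when $e\in E$, and the question is undecidable.

### 6.2 Actuator selection

Since $Q^\star$ is unique, removing one actuator from every site raises the optimal cost exactly when the corresponding entry of $Q^\star$ is nonzero. By item 3 of Theorem 5, it is undecidable whether an actuator is redundant. In particular, equality of two cone-causal LQG costs is undecidable.

### 6.3 Centralized two-dimensional systems

The plants we construct are polynomials in $\xi=\lambda/x$ and $\eta=\lambda x$, and the proof optimizes over all square-summable power series in these variables. We may instead read $\xi$ and $\eta$ as the two delays of a quarter-plane causal system. Rationality of the $\mathcal H_2$-optimal controller is thus undecidable for such systems with no information constraint beyond causality.

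## 7 Proofs of main results

### 7.1 Programs as paths

Fix a finite set of **layers**, with unit vectors $\delta_\ell$. A **node** is a vector $\alpha=\xi^i\eta^j\delta_\ell$ with $i,j\ge0$, and we write $\bar\alpha=\xi^i\eta^j$.

A **rule** consists of two nodes $\alpha,\beta$ and a set $\Gamma$ of monomials. It creates a directed edge $\mu\alpha\to\mu\beta$ for every $\mu\in\Gamma$. We allow two kinds.

- In an **interior rule**, $\Gamma$ contains all monomials in $\xi$ and $\eta$, and $\bar\alpha,\bar\beta$ are coprime.
- In a **boundary rule**, $\Gamma$ consists of the powers of one variable, and $\bar\alpha,\bar\beta$ are powers of the other.

**Lemma 11.** *Suppose $E\subseteq\mathbb N$ is recursively enumerable. There is a finite set of rules, with two distinguished layers "start" and "halt", such that the following hold.*

1. *Every node has at most one incoming and at most one outgoing edge. The nodes $\eta^v\delta_{\rm start}$ have no incoming edge. The nodes $\eta^v\delta_{\rm halt}$, called halt nodes, have no outgoing edge.*
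2. *If $3\nmid v$, the maximal path $\pi_v$ from $\eta^v\delta_{\rm start}$ either ends at a halt node, or is infinite and avoids the halt layer. For $v=2^e$, the first case occurs if and only if $e\in E$.*
3. *If $3\nmid v$ and $\pi_v$ is infinite, there is a layer $\ell$ for which $\{k:\eta^k\delta_\ell\in\pi_v\}$ is infinite and the ratios of its consecutive elements tend to infinity.*

By item 1, each $\pi_v$ is a path without repeated nodes and is an entire connected component of the graph.

**Proof.** *Circuits.* A gate of type $(a,b)$ has input ports $0,\dots,a-1$ and output ports $0,\dots,b-1$. A token entering port $i$ with value $k\in\mathbb N$ leaves port $j$ with value $k'$, where
$$
ak+i=bk'+j .
$$
A circuit is a finite set of gates, with wires from output ports to input ports and at most one wire at each port.

Give each gate $g$ two layers $g^-$ and $g^+$, and introduce these rules.

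| Origin | $\alpha\to\beta$ | $\Gamma$ |
|---|---|---|
| gate $g$ of type $(a,b)$ | $\eta\,\delta_{g^-}\to\xi^a\delta_{g^-}$ | all monomials |
| same gate | $\delta_{g^-}\to\delta_{g^+}$ | powers of $\xi$ |
| same gate | $\xi^b\delta_{g^+}\to\eta\,\delta_{g^+}$ | all monomials |
| wire from port $j$ of $g$ to port $i$ of $h$ | $\xi^j\delta_{g^+}\to\xi^i\delta_{h^-}$ | powers of $\eta$ |

The path from $\xi^i\eta^k\delta_{g^-}$ runs to $\xi^{ak+i}\delta_{g^-}$, changes layer, and continues to $\xi^j\eta^{k'}\delta_{g^+}$. It then follows the wire at port $j$, if there is one. So paths follow tokens.

To check degrees, consider a node with monomial $\xi^i\eta^j$.

- In layer $g^-$, its outgoing edge comes from the first rule if $j\ge1$ and from the second if $j=0$. Its incoming edge comes from the first rule if $i\ge a$, and otherwise from at most one wire.
- In layer $g^+$, its incoming edge comes from the third rule if $j\ge1$ and from the second if $j=0$. Its outgoing edge comes from the third rule if $i\ge b$, and otherwise from at most one wire.

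The start layer will be $g^-$ for a $(1,1)$ gate with unwired input. The halt layer will be $g^+$ for a $(1,1)$ gate with unwired output. This gives item 1.

*Elementary operations.* Let $q$ be a prime. A $(q,1)$ gate entered at port $0$ multiplies by $q$. A $(1,q)$ gate left at port $0$ divides a multiple of $q$ by $q$.

A **$q$-split** is a $(1,q)$ gate followed by two $(q,1)$ gates. Port $0$ is wired to port $0$ of the first, and ports $1,\dots,q-1$ are wired to the like-numbered ports of the second. A token keeps its value, and leaves by the first exit if that value is divisible by $q$ and by the second exit otherwise.

A **$q$-merge** is the mirror image of a $q$-split, with two entrances and one exit. It passes a token unchanged, provided that multiples of $q$ use the first entrance and other values use the second.

*The machine.* Take the machine of Proposition 4. Store its counters as the exponents of the primes $2,7,11,13,\dots$ in the token's value. An increment is a multiplication. A test is a split, followed by a division on the first exit.

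Number the transitions of the machine $1,\dots,D-1$, where a test has two transitions and we may assume $D\ge2$. For each state, build a block containing $3$-merges $L_0,\dots,L_{D-1}$ and a $5$-merge $M$, wired as follows.

- After $L_j$ with $j\ge1$, multiply by $3$ and go to the first entrance of $L_{j-1}$.
- After $L_0$, apply a $5$-split. If the value is divisible by $5$, divide by $5$, multiply by $3$, and go to the first entrance of $L_{D-1}$. Otherwise go to the second entrance of $M$.
- After $M$, apply a $3$-split. If the value is divisible by $3$, divide by $3$, multiply by $5$, and go to the first entrance of $M$. Otherwise pass through a $(1,1)$ gate, called the **marker**, and execute the instruction of the state.

Transition $i$ is wired to the second entrance of $L_i$ in the block of its target state. The start gate is wired to the second entrance of $L_0$ in the initial block. The marker of the halting state is the halt gate. No port is used twice.

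Suppose a token arrives at the second entrance of $L_i$ with value $m5^c$, where $m$ is coprime to $15$. It first reaches $M$ with value $m3^{Dc+i}$, and then reaches the marker with value $m5^{Dc+i}$. Every merge along the way is entered correctly. The instruction changes only $m$ and keeps it coprime to $15$. By induction, a token whose initial value is not divisible by $3$ simulates the machine, which proves item 2.

Suppose the run is infinite, and let $v_t=m_t5^{c_t}$ be the value at the $t$-th passage through any marker. Then $c_{t+1}\ge2c_t+1$ and $m_{t+1}\ge m_t/q_{\max}$, where $q_{\max}$ is the largest prime used. Hence
$$
v_{t+1}/v_t\ge5^{c_t+1}/q_{\max}\to\infty .
$$
Some marker $g$ is passed infinitely often. The node $\eta^k\delta_{g^-}$ lies on the path exactly when the token enters $g$ with value $k$. So item 3 holds with $\ell=g^-$. ∎

### 7.2 Limits for chains

Set $\xi=\lambda/x$ and $\eta=\lambda x$. A vector $X$ of power series in $\xi,\eta$, indexed by layers, is the same as a function on nodes. We write $X(\gamma)$ for its coefficient at the node $\gamma$. We put $X(\gamma)=0$ if $\gamma$ has a negative exponent.

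The next lemma realizes the graph of Lemma 11, including its boundary rules, by a translation-invariant cost. Below, $\gamma'\sim\gamma$ ranges over the other endpoints of the edges at $\gamma$, and $\deg\gamma\le2$ is the number of these edges.

**Lemma 12.** *There is a matrix $P_{12}$ over $\mathbb Z[\xi,\eta]$ with the following property. Let $f$ be a square-summable function on nodes, let $P_{11}$ be $-2f$ padded with zeros, and let $\rho=1$. Then a fixed subvector $X$ of $Q^\star$ is a function on nodes satisfying*
$$
d_\gamma X(\gamma)-\sum_{\gamma'\sim\gamma}X(\gamma')=f(\gamma)\qquad\text{for all nodes }\gamma, \tag{2}
$$
*where the $d_\gamma\ge\deg\gamma+1$ are integers. Furthermore, $J^\star=4\|f\|^2-2\langle f,X\rangle$. If $X$ is FIR or decays exponentially, then the same is true of $Q^\star$.*

**Proof.** The entries of $Q$ are one series $X_\ell$ for each layer and two series $Y_r,Z_r$ for each boundary rule $r$. For a rule $r$ with $\alpha$ in layer $\ell$ and $\beta$ in layer $\ell'$, put
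$$
F_r^\pm=\bar\beta X_\ell\pm\bar\alpha X_{\ell'} .
$$
We define $P_{12}$ by listing the entries of $P_{11}+P_{12}Q$:

- the vector $X-2f$;
- two copies of $F_r^-$ for each interior rule $r$;
- for each boundary rule $r$, the two entries
$$
2F_r^--\zeta^{d+1}Y_r\qquad\text{and}\qquad 2F_r^+-\zeta^{d}Z_r, \tag{3}
$$
where $\zeta$ is the variable not occurring in $\Gamma$ and $\bar\alpha\bar\beta=\zeta^d$.

Call $x^k\lambda^t$ even or odd according to the parity of $k+t$. The even cone-causal monomials are exactly the $\xi^i\eta^j$ with $i,j\ge0$. The plant contains only even monomials, so the odd part of $Q$ contributes a separate nonnegative term to $J$ and vanishes at the optimum. We therefore optimize over power series in $\xi$ and $\eta$.

For a Laurent monomial $\mu$, the coefficient of $\mu\bar\alpha\bar\beta$ in $F_r^\pm$ is $A\pm B$, where $A=X(\mu\alpha)$ and $B=X(\mu\beta)$.

For an interior rule, $\bar\alpha$ and $\bar\beta$ are coprime, so $\mu\alpha$ and $\mu\beta$ are both nodes exactly when $\mu\in\Gamma$. The rule thus contributes $2(A-B)^2$ for each of its edges. Its other contributions have the form $2X(\gamma)^2$.

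For a boundary rule, we minimize over $Y_r$ and $Z_r$ one coefficient at a time. Consider a coefficient $2c$ of $2F_r^\pm$. If the auxiliary series in (3) reaches it, then its cost, including the control penalty, is
$$
\min_y\,(2c-y)^2+y^2=2c^2,
$$
attained at $y=c$. Otherwise its cost is $4c^2$. A monomial of degree $i$ in $\zeta$ therefore contributes
$$
\begin{aligned}
4(A-B)^2+4(A+B)^2&=8A^2+8B^2 &&\text{if }i<d,\\
4(A-B)^2+2(A+B)^2&=2(A-B)^2+4A^2+4B^2 &&\text{if }i=d,\\
2(A-B)^2+2(A+B)^2&=4A^2+4B^2 &&\text{if }i>d.
\end{aligned}
$$
The case $i=d$ occurs exactly when $\mu\in\Gamma$. So the cross terms cancel everywhere except on the edges of the rule.

Adding $\|X-2f\|^2+\|X\|^2$, we obtain
$$
\min_{Y,Z}J=2\sum_{\gamma\to\gamma'}\bigl(X(\gamma)-X(\gamma')\bigr)^2+2\sum_\gamma\Delta_\gamma X(\gamma)^2-4\langle f,X\rangle+4\|f\|^2,
$$
where the $\Delta_\gamma$ are bounded positive integers. The optimality condition is (2) with $d_\gamma=\deg\gamma+\Delta_\gamma$, and substitution gives $J^\star$. The optimal $Y_r$ and $Z_r$ are shifted truncations of $F_r^-$ and $F_r^+$, which proves the last claim. ∎

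**Lemma 13.** *In Lemma 12, suppose $f\ge0$. Then $X(\gamma)>0$ if the connected component of $\gamma$ meets the support of $f$, and $X(\gamma)=0$ otherwise. If $f$ decays exponentially, so does $X$.*

**Proof.** Write (2) as $X=\tilde f+WX$, where $\tilde f(\gamma)=f(\gamma)/d_\gamma$. The matrix $W$ is nonnegative, is positive exactly on adjacent pairs, and has row sums at most $2/3$. Since $X$ is bounded, $X=\sum_{k\ge0}W^k\tilde f$. This gives the first claim. The $k$-th term has a factor of at most $(2/3)^k$ and involves only nodes within $k$ edges. Each edge changes the exponents by a bounded amount, which gives the second claim. ∎

**Proof of Theorem 5.** Apply Lemma 12 with $f=\eta^v\delta_{\rm start}$ and $v=2^e$. Then $P_{11}$ has the required form. By Lemma 13, $X$ decays exponentially, is positive on $\pi_v$, and vanishes elsewhere. By Lemma 11, the entry $X_{\rm halt}$ is nonzero exactly when $e\in E$, which proves item 3.

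Let $\gamma_0,\gamma_1,\dots$ be the nodes of $\pi_v$, so that $J^\star=4-2X(\gamma_0)$. If $e\in E$, the path is finite and $Q^\star$ is FIR. On this path, (2) is a finite nonsingular system with integer coefficients, so $J^\star$ is rational.

Now suppose $e\notin E$. Equation (2) reads
$$
X(\gamma_1)=d_{\gamma_0}X(\gamma_0)-1,\qquad X(\gamma_{j+1})=d_{\gamma_j}X(\gamma_j)-X(\gamma_{j-1})\quad(j\ge1).
$$
If $X(\gamma_0)$ were rational, all the $X(\gamma_j)$ would have a common denominator. They are positive and tend to zero, so this is impossible. Hence $J^\star$ is irrational.

Let $\ell$ be the layer in item 3 of Lemma 11, and suppose $X_\ell$ is differentially algebraic. Put $\theta=\lambda\partial_\lambda=\xi\partial_\xi+\eta\partial_\eta$. Clearing denominators gives
$$
\Phi(X_\ell,\theta X_\ell,\dots,\theta^rX_\ell)=0,
$$
where $\Phi\ne0$ has coefficients in $\mathbb R[x,\lambda]$.

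Every $\theta^jX_\ell$ is even, so the even and odd parts of the coefficients give separate equations. Choose a nontrivial one. After multiplying by a Laurent monomial in $x$ and $\lambda$, we may assume its coefficients lie in $\mathbb R[\xi,\eta]$ and are not all divisible by $\xi$.

Setting $\xi=0$ now gives a nontrivial algebraic differential equation for
$$
X_\ell\big|_{\xi=0}=\sum_kX(\eta^k\delta_\ell)\,\eta^k .
$$
The support of this series is exactly the set in item 3 of Lemma 11. This contradicts Proposition 3. ∎

**Proof of Corollary 6.** The entries of $K^\star$ and those of $Q^\star$ generate the same field over $\mathbb R(x,\lambda)$. So $K^\star$ is rational if $e\in E$, and has a hypertranscendental entry otherwise.

Suppose a computable function bounded the degree of $Q^\star$ for $e\in E$. We could then decide $E$ by following $\pi_{2^e}$ until it either ends or leaves the finite set of nodes within that bound. ∎

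**Proof of Theorem 7.** Apply Lemma 12 with $f=(1-\eta/2)^{-1}\delta_{\rm halt}$. This function is nonnegative, and its support is the set of halt nodes. By Lemma 13, $X(\eta^{2^e}\delta_{\rm start})\ne0$ exactly when $\pi_{2^e}$ contains a halt node, that is, when $e\in E$. ∎

**Proof of Proposition 8.** On $S$, write $J(Q)=\langle Q,HQ\rangle+2\langle b,Q\rangle+\|P_{11}\|^2$. We have $I\preceq H\preceq\kappa I$ with $\kappa=1+\sigma^2$, where $\sigma$ is the sum of the absolute values of all coefficients of $P_{12}$. The iterates
$$
Q^{(0)}=0,\qquad Q^{(k+1)}=Q^{(k)}-\kappa^{-1}\bigl(HQ^{(k)}+b\bigr)
$$
are FIR and can be computed exactly. They satisfy $0\le J(Q^{(k)})-J^\star\le\kappa(1-\kappa^{-1})^{2k}\|b\|^2$. ∎

### 7.3 Limits for planar arrays

**Proof of Theorem 9.** Now set $\xi=\lambda x_1$ and $\eta=\lambda x_2$, and use one output for each layer of Lemma 11. Each rule gives an actuator whose column in $P_{12}$ is $4\beta-3\alpha$. Its cone is full if the rule is interior, row if $\Gamma$ consists of the powers of $\xi$, and column if $\Gamma$ consists of the powers of $\eta$. Add one more actuator, with the column cone, whose column in $P_{12}$ is $-3\delta_{\rm halt}$. Take $p=\delta_{\rm start}$.

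Call $t-k_1-k_2$ the depth of $x_1^{k_1}x_2^{k_2}\lambda^t$. The plant contains only monomials of depth zero, so discarding all other monomials of $Q$ does not increase $J$. The depth-zero monomials in the full, row and column cones are the $\xi^i\eta^j$, the $\xi^i$ and the $\eta^j$, respectively.

What remains of $Q$ is therefore one real number for each edge and one for each halt node. The cost splits over connected components, and we choose $Q=0$ on those that do not meet the support of $P_{11}$.

Consider a path $\pi_v$ with $3\nmid v$, and suppose $P_{11}$ has coefficient $s_0$ at its first node and zero at the others. Let $q_j$ be the variable for the edge leaving the $j$-th node, or for the node itself if it is a halt node. The cost of this component is
$$
\sum_j\bigl[(s_j-3q_j)^2+\rho q_j^2\bigr],\qquad s_{j+1}=4q_j . \tag{4}
$$
For $V\ge0$,
$$
\min_q\bigl[(s-3q)^2+\rho q^2+V(4q)^2\bigr]=\varphi(V)s^2,\qquad\varphi(V)=\frac{\rho+16V}{9+\rho+16V}, \tag{5}
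$$
with minimizer $q=3s/(9+\rho+16V)$. The function $\varphi$ is strictly increasing. It has the fixed point $V_0=7/16$ when $\rho=0$, and $V_1=1/2$ when $\rho=1$.

If the path has $T<\infty$ nodes, dynamic programming shows that the minimum of (4) is $\varphi^{T}(0)s_0^2$, where $\varphi^T$ is the $T$-th iterate. The factor $\varphi^T(0)$ is zero when $\rho=0$ and less than $1/2$ when $\rho=1$. The minimizer is FIR.

If the path is infinite, (5) gives
$$
(s_j-3q_j)^2+\rho q_j^2\ge V_\rho\,(s_j^2-s_{j+1}^2).
$$
Since $Q$ is square-summable, $s_j\to0$, so (4) is at least $V_\rho s_0^2$. Using the minimizer in (5) at every step gives $s_{j+1}=\frac34s_j$ when $\rho=0$ and $s_{j+1}=\frac23s_j$ when $\rho=1$. These sequences are square-summable, so the bound is attained. Taking $v=2^e$ and $s_0=1$ proves items 1 and 2.

For item 3, take
$$
P_{11}=\Bigl(\frac1{1-\eta/2}-\frac1{1-\eta^3/8}\Bigr)\delta_{\rm start}=\sum_{3\nmid v}2^{-v}\eta^v\delta_{\rm start}.
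$$
The paths $\pi_v$ are distinct components, so the sum of their minima is a lower bound on $J$. We approach this bound by using the minimizers on finitely many paths and zero on the rest. Hence
$$
J^\star=\frac7{16}\sum_{v\in\Omega}4^{-v},\qquad\Omega=\{v:3\nmid v\text{ and }\pi_v\text{ is infinite}\}.
$$
The base-$4$ digits of the sum are all $0$ or $1$, so sufficiently accurate approximations determine them one at a time. If $J^\star$ were computable, $\Omega$ would be decidable. But $2^e\in\Omega$ exactly when $e\notin E$. ∎

**Proof of Proposition 10.** Order the actuators by inclusion of their cones, and let $R_i$ be the $\mathbb Q$-algebra spanned by the $i$-th cone. This gives a chain of finitely generated algebras
$$
\mathbb Q\subseteq R_1\subseteq\dots\subseteq R_n\subseteq\mathbb Q[x^{\pm1},\lambda].
$$
The equation is linear with rational data, so it has a real FIR solution exactly when it has a rational one.

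For finitely generated $\mathbb Q$-algebras $A\subseteq B$ and a submodule $M\subseteq B^k$, Gröbner elimination computes generators of $M\cap A^k$ over $A$ from generators of $M$ [18]. Indeed, we may present $B$ by variables that include generators of $A$, lift $M$ to the polynomial ring, and eliminate the other variables.

Compute the module of solutions $(\tau,Q_1,\dots,Q_n)$ of $\tau P_{11}+P_{12}Q=0$ over $\mathbb Q[x^{\pm1},\lambda]$. For $i=n,\dots,1$, intersect it with $R_i^{i+1}$ and delete the last coordinate. Finally, intersect with $\mathbb Q$. The result is the set of $\tau\in\mathbb Q$ for which a solution exists with every $Q_i\in R_i$. The original equation is solvable exactly when this set is nonzero. ∎

## 8 Summary

The algebraic theory of quadratic invariance parameterizes the closed-loop maps of a multidimensional system, but it cannot be extended to an exact synthesis procedure. For cone-causal LQG control of a chain, the optimum can be hypertranscendental, and it is undecidable whether it lies in the ring of rational controllers. On a planar array with non-nested cones and no control penalty, the optimal cost cannot even be approximated.

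Our undecidability results use a fixed but large number of actuators per site. We do not know whether one actuator suffices. We also leave open whether comparing $J^\star$ with a rational threshold is undecidable on the chain, as it is on the plane.

## Acknowledgments

Recording the history of a computation to make it reversible, as in Lemma 11, is an idea of Bennett [19], which Morita [20] adapted to counter machines. Storing counters as prime exponents is due to Minsky [17]. Garrabrant and Pak [21] used machine simulation to rule out differential equations for generating functions.
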